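\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On Sharp Pseudospectral Concentration for Rank-$1$ Sampling of Triangular Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a $d\times d$ upper triangular Toeplitz matrix with a fixed nonconstant polynomial symbol, perturbed by a unitarily invariant random rank-$1$ matrix of fixed norm. Gai and Shi stated that, away from the critical values of the symbol, the whole spectrum lies within $O(d^{-1/2})$ of the symbol curve. We sharpen the outer half of this statement, show that the inner half is false, and replace it by an estimate of optimal order. First, a dimension-free concentration inequality, valid for every matrix, shows that the number of eigenvalues at distance at least $\delta\in[1/d,1]$ from an explicit curve is $O(1/\delta)$, and that this order is attained for small $\delta$. The concentration scale is therefore $1/d$, and the curve can differ from the symbol curve. Next, away from cusps, no eigenvalue escapes outward by more than $O(\log d/d)$, and this order is attained for every symbol. Finally, when the exposed part of the symbol curve has no cusps and only transversal double points, the outer radius has Gumbel fluctuations on the scale $1/d$, with explicit constants. This case includes the nilpotent Jordan block.
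\end{abstract}

\section{Introduction}

A small perturbation can move the eigenvalues of a nonnormal matrix a long way, and the $\epsilon$-pseudospectrum records every point that they can reach \cite{TE}. An inexpensive way to explore this set is to plot the spectrum of $A+\epsilon E$ for a random matrix $E$ of norm one. In \emph{rank-$1$ sampling}, one takes
\[
E=\frac{uv^\dagger}{\|u\|\|v\|},\qquad u,v\sim\mathcal{CN}(0,I_d)\ \text{independent}.
\]
We ask which part of the pseudospectrum such a plot shows when $d$ is large.

\subsection{Earlier work on singular concentration}

Let $J$ be the $d\times d$ nilpotent Jordan block and $p$ a nonconstant polynomial. Following Gai and Shi \cite{GS}, we call $T=p(J)$ an $\mathcal R$-Toeplitz matrix. Their main result \cite[Theorems 4.4 and 5.3]{GS} states that, for large $d$,
\begin{equation}\label{eq:GS}
\sigma(T+\epsilon E)\subseteq\{p(z):||z|-1|<\delta_d\}\cup S_p(\epsilon),\qquad \delta_d=O(d^{-1/2}),
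\end{equation}
with probability at least $1-\epsilon/|a_{\rm top}|$. Here $a_{\rm top}$ is the leading coefficient of $p$, and $S_p(\epsilon)$ is the $\epsilon$-neighborhood of its critical values. We know of no other rate for this model.

More is known for other perturbations. For random perturbations of $J$ of norm less than $1/(2d)$, Davies and Hager \cite{DH} bound the number of eigenvalues at relative depth $\delta$ inside a circle by $O(\log d/\delta)$. For banded Toeplitz matrices with polynomially small full-rank noise, most eigenvalues lie within $d^{-1+o(1)}$ of the symbol curve \cite{SV}. The scale $\log d/d$ appears in \cite{BVZ}, and the outliers converge to the zeros of random analytic functions \cite{BZ}. Gumbel laws for the spectral radius are known for matrices with i.i.d.\ complex entries \cite{Rider,CEX}. None of these results covers a rank-$1$ perturbation of fixed norm.

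\subsection{Pseudospectral phenomena on the two sides of the curve}

Write $p(z)=q(z^m)$ with $m\ge1$ as large as possible, and put $a_0=p(0)$. List the roots of $q(z)=\lambda$, with multiplicity, so that $|\gamma_1(\lambda)|\le|\gamma_2(\lambda)|\le\cdots$. If $q$ is linear, set $|\gamma_2|=\infty$. Define
\begin{equation}\label{eq:Sigma}
r(\lambda)=|\gamma_1(\lambda)|,\qquad \Sigma=\{r=1\}\cup\{|\gamma_1|=|\gamma_2|\le1\},
\end{equation}
and add the point $a_0$ to $\Sigma$ if $m>1$. With $\lambda_1,\dots,\lambda_d$ the eigenvalues of $T+\epsilon E$, we study
\[
\mathcal N(\delta)=\#\{j:\dist(\lambda_j,\Sigma)\ge\delta\},\qquad \rho_d=\max_j r(\lambda_j).
\]
Thus $\rho_d^{1/m}$ is the radius of the smallest centered disk whose image under $p$ contains the spectrum. For $T=J$, the set $\Sigma$ is the unit circle $\TT$, and $\rho_d$ is the spectral radius.

The two sides of the curve behave differently. In $\{r>1\}$, away from cusps, the eigenvalues stay much closer than \eqref{eq:GS} indicates. In $\{r<1\}$, some eigenvalues remain at a distance of order one, so \eqref{eq:GS} fails. The argument in \cite{GS} infers that a disk is free of eigenvalues because a resolvent form is large on its boundary. The maximum modulus principle does not give this implication.

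Curves on which two roots have equal modulus go back to Schmidt and Spitzer \cite{SS}. Koekenbier and Schulz-Baldes \cite{KS} found limit spectra of this kind, depending on the rank, for deterministic corner perturbations of block Toeplitz matrices. Morimoto, Katori and Shirai \cite{MKS} observed the loss of the inner loops of the symbol curve under the all-ones perturbation. Our concern is with sharp rates and fluctuations under random sampling.

\subsection{A key observation: bilinearity of the characteristic polynomial}

With $\hat u=u/\|u\|$ and $\hat v=v/\|v\|$, the matrix determinant lemma gives
\begin{equation}\label{eq:det}
\det(\lambda-A-\epsilon E)=\det(\lambda-A)-\epsilon\,\hat v^\dagger\adj(\lambda-A)\hat u .
\end{equation}
The logarithm of the modulus of this expression has bounded fluctuations, uniformly in $A$ and $d$. This is enough to count eigenvalues. At the outer edge, an eigenvalue requires a large deviation of the bilinear form. We show that, given such a deviation, the form is locally close to a deterministic M\"obius function. Since that function is injective, the extreme eigenvalues occur one at a time, and Poisson approximation applies.

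\subsection{Overview of contributions and organization}

Throughout, $p$ and $\epsilon>0$ are fixed.
\begin{itemize}
\item[(I)] For every matrix $A$, linear eigenvalue statistics of $A+\epsilon E$ concentrate around an explicit value, with absolute constants (Theorem~\ref{thm:general}).
\item[(II)] For the Jordan block, with $b=\sqrt{1+4/\epsilon^2}$,
\[
\rho_d=1+\frac{1}{(b-1)d}\Big(\log d-\log\log d+\log\frac{2(b-1)}{(b+1)^2}+\mathcal G_d\Big),
\]
where $\mathcal G_d$ converges to the standard Gumbel law. The smallest eigenvalue modulus has an explicit limit law on $(0,1)$ (Theorem~\ref{thm:jordan}).
\item[(III)] For every symbol, with no exclusion set, $\mathcal N(\delta)$ has order exactly $1/\delta$ for small $\delta\ge1/d$ (Theorem~\ref{thm:bulk}). The outward displacement has order exactly $\log d/d$ away from cusps, and $\rho_d-1=O(\sqrt{\log d/d})$ with cusps included. For regular symbols (Definition~\ref{def:regular}), $\rho_d$ obeys a Gumbel law (Theorem~\ref{thm:edge}).
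\end{itemize}
Section~\ref{sec:prelim} collects the tools. Sections~\ref{sec:general}, \ref{sec:jordan} and \ref{sec:toeplitz} prove (I), (II) and (III), and Section~\ref{sec:conclusion} lists what remains open. Two technical lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $\ell=\log d$ and $N=J^m$, so that $T=q(N)$. The closed disk with center $w$ and radius $\varrho$ is $D(w,\varrho)$, and $\log^+x=\log\max(x,1)$. Outside Section~\ref{sec:general}, the dimension $d$ is sufficiently large, and the constants $c,C>0$ may depend on $p$, on $\epsilon$ and on any parameter declared fixed.

\subsection{Symbols and their roots}

\begin{defn}[Regular Symbol]\label{def:regular}
The \emph{exposed set} is $\Gamma=\{z\in\TT:r(q(z))=1\}$. A \emph{cusp value} is a point $q(z)$ with $z\in\Gamma$ and $q'(z)=0$. The symbol is \emph{regular} if it has no cusp values and each point of $q(\Gamma)$ has either one preimage on $\TT$ under $q$, or two preimages at which the curve $q(\TT)$ crosses itself transversally.
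\end{defn}

All binomials $a_0+a_mz^m$ are regular, and so is $z+z^2$. The example $3+2z+z^2$ of \cite{GS} has a cusp.

\begin{lemma}\label{lem:geom}
The following hold for every symbol.
\begin{itemize}
\item[(1)] $\Sigma$ is compact, and its $\delta$-neighborhood meets any disk of radius $\varrho$ in area at most $C\delta\varrho$.
\item[(2)] If $r(\lambda)<1$, then $\dist(\lambda,\Sigma)\le C(1-r(\lambda))$.
\item[(3)] There is $z_*\in\TT$ such that the roots of $q(z)=q(z_*)$ are simple, and all except $z_*$ have modulus greater than $1$.
\item[(4)] Fix $z_0\in\Gamma$. If $\gamma$ is close to $z_0$ and $r(q(\gamma))>1$, then $|q'(\gamma)|\ge c\sqrt{r(q(\gamma))-1}$.
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{app:geom}.

\subsection{Tools from complex analysis}

Let $\lambda\ne a_0$. Suppose that $q(z)=\lambda$ has no root on $|z|=\varrho$ and only simple roots inside. Expanding the contour in the Cauchy formula for $(\lambda-q(N))^{-1}$ gives
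\begin{equation}\label{eq:pf}
(\lambda-T)^{-1}=\sum_{|\gamma_j|<\varrho}\frac{(\gamma_j-N)^{-1}}{q'(\gamma_j)}+\frac1{2\pi i}\oint_{|z|=\varrho}\frac{(z-N)^{-1}}{\lambda-q(z)}\,dz .
\end{equation}
If the circle encloses all the roots, the integral vanishes, and we recover the partial fraction expansion used in \cite{GS}. We also use the theorems of Rouch\'e and Hurwitz, and the identity $\sum_{f(\lambda)=0}\phi(\lambda)=\frac1{2\pi}\int\log|f|\,\Delta\phi$ for a nonzero polynomial $f$ and $\phi\in C_c^\infty(\CC)$.

\subsection{Probabilistic tools}

\begin{lemma}[Hanson--Wright Inequality, \cite{RV}]\label{lem:HW}
For a standard complex normal vector $X$, a matrix $B$ and $x>0$,
\[
\Pr(|X^\dagger BX-\tr B|>x)\le C\exp\big(-c\min(x^2/\|B\|_F^2,\ x/\|B\|)\big),
\]
with absolute constants. In particular, $\EE\exp(c|X^\dagger BX-\tr B|/\|B\|_F)\le C$.
\end{lemma}

\begin{lemma}[Poisson Approximation, Theorem 1 in \cite{AGG}]\label{lem:AGG}
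Let $(A_i)$ be finitely many events. Suppose that each $A_i$ is independent of the family $(A_j)_{j\notin V_i}$, where $i\in V_i$. Then
\[
\Big|\Pr(\text{no $A_i$ occurs})-e^{-\sum_i\Pr(A_i)}\Big|\le\sum_i\sum_{j\in V_i}\Pr(A_i)\Pr(A_j)+\sum_i\sum_{j\in V_i\setminus\{i\}}\Pr(A_i\cap A_j).
\]
\end{lemma}

\begin{lemma}[Peres--Vir\'ag, \cite{PV}]\label{lem:PV}
Let $\xi_k$ be i.i.d.\ $\mathcal{CN}(0,1)$ and $0<\varrho<1$. The series $\sum_{k\ge0}\xi_kz^k$ has no zero in $D(0,\varrho)$ with probability $\prod_{k\ge1}(1-\varrho^{2k})$.
\end{lemma}

\section{Pseudospectral concentration for arbitrary matrices}\label{sec:general}

In this section, $d\ge2$, $A\in\CC^{d\times d}$ and $\epsilon>0$ are arbitrary.

\subsection{A negative moment of bilinear forms}

\begin{lemma}\label{lem:neg}
Let $X=\alpha-\hat v^\dagger B\hat u$, where $|\alpha|^2+\|B\|_F^2/d^2=1$. Then $\EE e^{|\log|X||}\le10$.
\end{lemma}

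\begin{proof}
Since $\EE|X|^2=1$, it suffices to prove $\EE|X|^{-1}\le9$. We may assume $B\ne0$. Given $\hat u$, the variable $\hat v^\dagger B\hat u$ has the law of $\|B\hat u\|\hat v_1$. Its density is radial and nonincreasing, hence at most $1/(\pi|z|^2)$ at $z$. Splitting the plane along $|z-\alpha|=|\alpha|/2$ gives $\EE|X|^{-1}\le6/|\alpha|$.

The Hardy--Littlewood rearrangement inequality also gives $\EE|X|^{-1}\le\EE|\hat v_1|^{-1}\,\EE\|B\hat u\|^{-1}$. In a basis of singular vectors, $\|B\hat u\|^2/\|B\|_F^2$ is a convex combination of the $|\hat u_k|^2$. By convexity, $\EE\|B\hat u\|^{-1}\le\EE|\hat u_1|^{-1}/\|B\|_F$. Moreover,
\[
\sqrt\pi=\EE|u_1|^{-1}=\EE|\hat u_1|^{-1}\,\EE\|u\|^{-1}\ge d^{-1/2}\,\EE|\hat u_1|^{-1}.
\]
Therefore $\EE|X|^{-1}\le\min(6/|\alpha|,\ \pi d/\|B\|_F)\le6\sqrt2<9$.
\end{proof}

\subsection{Dimension-free concentration behavior}

Define the potential
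\[
U_A(\lambda)=\tfrac12\log\big(|\det(\lambda-A)|^2+\epsilon^2d^{-2}\|\adj(\lambda-A)\|_F^2\big).
\]
The passage from Lemma~\ref{lem:neg} to the next theorem follows Sodin's Offord-type estimate for Gaussian analytic functions \cite{Sodin}.

\begin{theorem}[Concentration, Arbitrary Matrix]\label{thm:general}
For real $\phi\in C_c^\infty(\CC)$ and $s>0$, the eigenvalues $\lambda_j$ of $A+\epsilon E$ satisfy
\[
\Pr\Big(\Big|\sum_j\phi(\lambda_j)-\frac1{2\pi}\int U_A\,\Delta\phi\Big|>s\|\Delta\phi\|_{L^1}\Big)\le10e^{-2\pi s}.
\]
\end{theorem}

\begin{proof}
Put $X(\lambda)=e^{-U_A(\lambda)}\det(\lambda-A-\epsilon E)$. The difference to be estimated is $\frac1{2\pi}\int\log|X|\,\Delta\phi$. By \eqref{eq:det}, Lemma~\ref{lem:neg} applies to $X(\lambda)$ for $\lambda\notin\sigma(A)$. Jensen's inequality for the probability density $|\Delta\phi|/\|\Delta\phi\|_{L^1}$ gives
\[
\EE\exp\Big(\Big|\int\log|X|\,\Delta\phi\Big|\Big/\|\Delta\phi\|_{L^1}\Big)\le10 .
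\]
Markov's inequality completes the proof.
\end{proof}

The theorem can also show that eigenvalues are present.

\begin{cor}\label{cor:force}
Let $K,\delta>0$ and $H\ge K\delta$. Let $\psi$ be holomorphic and injective near the rectangle $\mathcal Q=\{x+iy:\delta\le x\le2K\delta,\ |y-y_0|\le H\}$. Suppose that
\[
|U_A\circ\psi-V+\beta\log x|\le C_0\quad\text{on }\mathcal Q,
\]
with $V$ harmonic and $\beta\ge1/2$. Then $\psi(\mathcal Q)$ contains at least $H/(K\delta)$ eigenvalues of $A+\epsilon E$ with probability at least $1-CK^{-c}$. The constants depend only on $C_0$.
\end{cor}

\begin{proof}
We may assume that $K$ is large. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and set
\[
\phi(x+iy)=x\,\chi\Big(\frac x\delta\Big)\Big(1-\chi\Big(\frac{x}{K\delta}\Big)\Big)\Big(1-\chi\Big(\frac{2|y-y_0|}H\Big)\Big).
\]
This function is linear in $x$ on $[2\delta,K\delta]$, so $\|\Delta\phi\|_{L^1}\le CH+C(K\delta)^2/H\le CH$. Integration by parts gives
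\[
\int(U_A\circ\psi)\Delta\phi\ge\beta\int\frac\phi{x^2}-CH\ge\frac H2\log\frac K2-CH.
\]
Both this integral and $\|\Delta\phi\|_{L^1}$ are conformally invariant. Apply Theorem~\ref{thm:general} to $\phi\circ\psi^{-1}$ with $s=c\log K$. With the stated probability, its sum over the eigenvalues is at least $2H$. Since $\phi\le2K\delta$, the claim follows.
\end{proof}

\section{Sharp singular concentration for the nilpotent Jordan block}\label{sec:jordan}

We prepare the estimates for $N=J^m$ with any fixed $m$, since Section~\ref{sec:toeplitz} needs this generality. On the cylinder $w=t+iy\in\CC/2\pi id\mathbb Z$, set
\[
R(w)=\frac1d(I-e^{-w/d}N)^{-1},\qquad G(w)=v^\dagger R(w)u.
\]
For $z=e^{w/d}$, we then have $d^{-1}v^\dagger(z-N)^{-1}u=G(w)/z$.

\subsection{Key probabilistic estimates}

For $t>0$, the Neumann series gives
\begin{equation}\label{eq:norms}
\|R(w)\|\le1/t+1/d,\qquad\|R(w)\|_F^2\le1/(2t)+1/d.
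\end{equation}
Let $\sigma_j$ be the singular values of $R(w)$, and put $\Phi(x)=\prod_j(1-x\sigma_j^2)^{-1}$. Integrating first in $v$ and then in $u$ yields
\begin{equation}\label{eq:mgf}
\EE\exp(2s_1\Re G(w)+2s_2\Im G(w))=\Phi(s_1^2+s_2^2)
\end{equation}
for complex $s_1,s_2$ with $(\Re s_1)^2+(\Re s_2)^2<\|R(w)\|^{-2}$.

\begin{lemma}\label{lem:sup}
Fix $C_0,M\ge1$. For $1\le t\le C_0d$ and $x>0$,
\begin{equation}\label{eq:sup}
\Pr\Big(\sup_{D(w,t/4)}|G|>x\Big)\le Ce^{-ct\min(x,x^2)}.
\end{equation}
Moreover, there is an event $\mathcal E$ of probability at least $1-d^{-M}$ on which
\begin{equation}\label{eq:good}
|G(w)|\le C\big(\sqrt{\ell/t}+\ell/t\big)\quad\text{whenever }1\le t\le C_0d,\qquad \frac{\|u\|\|v\|}d=1+O\big(\sqrt{\ell/d}\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:norms} and \eqref{eq:mgf}, we have $\EE e^{s|G(w')|}\le4e^{Cs^2/t}$ for $|w'-w|=t/2$ and $0\le s\le ct$. By Cauchy's formula, the supremum in \eqref{eq:sup} is at most twice the mean of $|G|$ on this circle. The inequalities of Jensen and Markov give \eqref{eq:sup}. For \eqref{eq:good}, cover the region by $O(d^2)$ such disks, and apply Lemma~\ref{lem:HW} to $\|u\|^2$ and $\|v\|^2$.
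\end{proof}

The next lemma gives the probability of a large value of $G$ and the shape of $G$ near it. It is proved in Appendix~\ref{app:tilt}.

\begin{lemma}\label{lem:tilt}
Fix $C_0\ge1$. Let $\ell/C_0\le t\le C_0\ell$, and let $a\in\CC$ satisfy $1/C_0\le|a|\le C_0$. Put
\[
b=\sqrt{1+4|a|^2},\qquad\tau=t+\frac tb,\qquad h(w')=\frac{a\tau}{\tau+w'-w}.
\]
The following hold uniformly in these parameters.
\begin{itemize}
\item[(1)] The density of $G(w)$ at $a$ is $(1+o(1))\dfrac{2t}{\pi b^2}\Big(\dfrac2{1+b}\Big)^me^{-(b-1)t}$.
\item[(2)] Let $\mathcal K$ be either $D(w,t/4)$ or a single point $w'$ with $\Re w'\ge\ell/C_0$ and $|w'-w|\le\ell^{11}$. Then
\[
\Pr\Big(|G(w)-a|\le\ell^{-1},\ \sup_{\mathcal K}|G-h|>\ell^{-1/4}\Big)\le Ce^{-(b-1)t-c\ell^{1/4}}.
\]
\end{itemize}
\end{lemma}

For a polynomial $a(z)$ and a set $\mathcal I\subseteq\TT$, define
\begin{equation}\label{eq:Lambda}
b(z)=\sqrt{1+4|a(z)|^2},\qquad\Lambda_{\mathcal I}(t)=\frac d{4\pi t}\int_{\mathcal I}\Big(\frac2{1+b(z)}\Big)^{m+1}e^{-(b(z)-1)t}\,|dz|.
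\end{equation}

\begin{prop}\label{prop:poisson}
Fix $C_0\ge1$ and the polynomial $a$. Let $\mathcal I$ be $\TT$ or a disjoint union of closed arcs of length at least $1/C_0$, with $|a|\ge1/C_0$ on $\mathcal I$. Let $\ell/C_0\le t_1\le t_2-\ell\le C_0\ell$. Here $\mathcal I,t_1,t_2$ may depend on $d$, and we assume that $\Lambda_{\mathcal I}(t_1)$ stays bounded. Put
\[
\mathcal B=\{t+iy:t_1\le t\le t_2,\ e^{iy/d}\in\mathcal I\}.
\]
Let $\eta$ be any random function which, with probability $1-o(1)$, is holomorphic and bounded by $\ell^{-3}$ within distance $1$ of $\mathcal B$. Then
\begin{equation}\label{eq:target}
G(w)+\eta(w)=a(e^{w/d})
\end{equation}
has no solution in $\mathcal B$ with probability $\exp(-\Lambda_{\mathcal I}(t_1))+o(1)$.
\end{prop}

\begin{proof}
Tile $\mathcal B$ by rectangles $Q$ with side lengths in $[1/\ell,2/\ell]$. Let $w_Q=t+iy$ be the center of $Q$, and put $a_Q=a(e^{iy/d})$. Take $b$, $\tau$ and $h=h_Q$ from Lemma~\ref{lem:tilt}, and let $\kappa_Q=a_Q/\tau=-h_Q'(w_Q)$. Note that $|\kappa_Q|\asymp1/\ell$. Call two cells \emph{neighbors} if their centers are within distance $\ell^{11}$ on the cylinder. Each cell has $O(\ell^{14})$ neighbors.

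\medskip\noindent(1) \textbf{Localization in frequency.}
The vectors $f_\zeta=d^{-1/2}(\zeta^j)_{j=1}^d$, with $\zeta^d=1$, form an orthonormal basis. Let $\Pi_Q$ be the orthogonal projection onto those with $|\zeta^m-e^{iy/d}|\le\ell^{10}/d$. For $R=R(w_Q)$, each coordinate of $Rf_\zeta$ and of $R^\dagger f_\zeta$ is a finite geometric sum. Hence
\[
\|Rf_\zeta\|,\ \|R^\dagger f_\zeta\|\le\frac2{d|1-e^{-w_Q/d}\zeta^m|}\le\frac4{d|\zeta^m-e^{iy/d}|}.
\]
Summing squares gives $\|R-\Pi_QR\Pi_Q\|_F\le C\ell^{-5}$. By Lemma~\ref{lem:HW}, the variable $G_Q=v^\dagger\Pi_QR\Pi_Qu$ satisfies
\begin{equation}\label{eq:loc}
|G_Q-G(w_Q)|\le\ell^{-3}
\end{equation}
except with probability $Ce^{-c\ell^2}$. Cells that are not neighbors use disjoint sets of frequencies. Thus $G_Q$ is independent of the family of all $G_{Q'}$ with $Q'$ not a neighbor of $Q$.

\medskip\noindent(2) \textbf{Probabilities for one cell.}
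Define
\[
Z_Q=(G_Q-a_Q)/\kappa_Q,\qquad A_Q^\pm=\{Z_Q\in(1\pm\ell^{-1/8})(Q-w_Q)\}.
\]
These events place $G_Q$ in rectangles centered at $a_Q$ with sides of order $\ell^{-2}$. On such a rectangle, the density in Lemma~\ref{lem:tilt}(1) is constant up to a factor $1+o(1)$. Also $|\kappa_Q|^2=b^2(b-1)/(4t^2(b+1))$. With \eqref{eq:loc}, this gives, uniformly in $Q$,
\begin{equation}\label{eq:cell}
\Pr(A_Q^\pm)=(1+o(1))\pi_Q,\qquad\pi_Q=\operatorname{area}(Q)\,\frac{b-1}{4\pi t}\Big(\frac2{1+b}\Big)^{m+1}e^{-(b-1)t}.
\end{equation}
We have $d^{-C}\le\pi_Q\le d^{-c}$. Integration in $t$ and $y$ shows that $\sum_Q\pi_Q=(1+o(1))\Lambda_{\mathcal I}(t_1)$.

Let $B_Q$ be the union of two events. The first is that \eqref{eq:loc} fails. The second is that $|G(w_Q)-a_Q|\le1/\ell$, while $|G-h_Q|>\ell^{-1/4}$ somewhere in $D(w_Q,t/4)$ or at the center of a neighbor. Lemma~\ref{lem:tilt}(2) gives
\begin{equation}\label{eq:bad}
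\Pr(B_Q)\le e^{-c\ell^{1/4}}\pi_Q .
\end{equation}
In particular, with probability $1-o(1)$, no $B_Q$ occurs. If $B_Q$ does not occur and $|G(w_Q)-a_Q|\le1/\ell$, then Cauchy's estimate gives
\begin{equation}\label{eq:slope}
G'(w)=-\kappa_Q\big(1+O(\ell^{-1/4})\big)\qquad\text{for }|w-w_Q|=O(\ell^{3/4}).
\end{equation}

\medskip\noindent(3) \textbf{From cells to solutions.}
Suppose that $\mathcal E$ and the hypothesis on $\eta$ hold, and that no $B_Q$ occurs. By \eqref{eq:good} and Cauchy's estimate, $|G'|\le C/\ell$ on $\mathcal B$. If $Q$ contains a solution of \eqref{eq:target}, or if $A_Q^-$ occurs, then $G(w_Q)-a_Q=O(\ell^{-2})$. In either case \eqref{eq:slope} applies, and for $w\in Q$,
\[
\kappa_Q^{-1}\big(G(w)+\eta(w)-a(e^{w/d})\big)=Z_Q-(w-w_Q)+O(\ell^{-5/4}).
\]
The margins in the definition of $A_Q^\pm$ have order $\ell^{-9/8}$, which exceeds this error. Thus a solution in $Q$ implies $A_Q^+$. Conversely, $A_Q^-$ implies a solution in $Q$, by Rouch\'e's theorem. By \eqref{eq:cell}, $\sum_Q\Pr(A_Q^+\setminus A_Q^-)=o(1)$. It therefore remains to find the probability that no $A_Q^-$ occurs.

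\medskip\noindent(4) \textbf{Absence of clusters.}
We claim that $A_Q^-\cap A_{Q'}^-\subseteq B_Q\cup B_{Q'}$ for distinct neighbors. Suppose otherwise, and put $\zeta=w_{Q'}-w_Q$. Both $G(w_Q)$ and $G(w_{Q'})$ equal $a_Q+O(\ell^{-2})$. Hence
\[
\frac{|a_Q\zeta|}{|\tau+\zeta|}=|h_Q(w_{Q'})-a_Q|\le2\ell^{-1/4},
\]
which forces $\zeta=O(\ell^{3/4})$. Now \eqref{eq:slope} gives $G(w_{Q'})-G(w_Q)=-\kappa_Q\zeta(1+O(\ell^{-1/4}))$, so $\zeta=O(1/\ell)$. It follows that $\kappa_{Q'}/\kappa_Q=1+O(\ell^{-2})$ and
\[
w_{Q'}+Z_{Q'}=w_Q+Z_Q+O(\ell^{-5/4}).
\]
These two points lie in different shrunken cells, so they are at least $c\ell^{-9/8}$ apart. This contradiction proves the claim.

By \eqref{eq:cell} and \eqref{eq:bad}, the error in Lemma~\ref{lem:AGG} for the events $A_Q^-$ is at most $C\ell^{14}(d^{-c}+e^{-c\ell^{1/4}})\sum_Q\pi_Q=o(1)$.
\end{proof}

\subsection{Singular concentration behavior}

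We can now describe both radii of the smallest centered annulus that contains the spectrum.

\begin{theorem}[Sharp Concentration, Nilpotent Jordan Block]\label{thm:jordan}
Fix $\epsilon>0$ and put $b=\sqrt{1+4/\epsilon^2}$. Let $\lambda_j$ be the eigenvalues of $J+\epsilon E$.
\begin{itemize}
\item[(1)] For every $x\in\mathbb R$,
\[
\Pr\Big((b-1)d\big(\max_j|\lambda_j|-1\big)\le\log d-\log\log d+\log\frac{2(b-1)}{(b+1)^2}+x\Big)\to e^{-e^{-x}}.
\]
\item[(2)] For every $0<\varrho<1$,
\[
\Pr\big(\min_j|\lambda_j|>\varrho\big)\to\prod_{k\ge1}(1-\varrho^{2k})^2.
\]
\end{itemize}
In particular, for any $\delta_d\to0$, the probability that the spectrum lies in $\{||\lambda|-1|<\delta_d\}$ tends to zero.
\end{theorem}

\begin{proof}
(1) \textbf{The outer radius.}
By \eqref{eq:det}, $e^{w/d}$ is an eigenvalue exactly when $G(w)=e^{w/d}\|u\|\|v\|/(d\epsilon)$. All eigenvalues have modulus at most $1+\epsilon$. On $\mathcal E$, they therefore satisfy $t\le t_2=C\ell$ for a large constant $C$. Apply Proposition~\ref{prop:poisson} with $m=1$, $\mathcal I=\TT$, $a(z)=z/\epsilon$ and $\eta=O(\sqrt{\ell/d})$. Here
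\[
\Lambda_\TT(t)=\frac{2d}{(1+b)^2t}\,e^{-(b-1)t}.
\]
If $(b-1)t_1$ equals the threshold in the statement, then $\Lambda_\TT(t_1)\to e^{-x}$. Finally, $d(e^{t_1/d}-1)=t_1+o(1)$.

\medskip\noindent(2) \textbf{The inner radius.}
Couple all dimensions by $\bar v_{k+1}=\xi_k$ and $u_{d-k}=\xi_k'$, where $(\xi_k)$ and $(\xi'_k)$ are independent i.i.d.\ $\mathcal{CN}(0,1)$ sequences. Then \eqref{eq:det} becomes
\[
-\frac{\|u\|\|v\|}\epsilon\det(\lambda-J-\epsilon E)=\sum_{k+k'\le d-1}\xi_k\xi'_{k'}\lambda^{k+k'}-\frac{\|u\|\|v\|}\epsilon\lambda^d.
\]
Almost surely, the right side converges to $(\sum\xi_k\lambda^k)(\sum\xi'_k\lambda^k)$, locally uniformly in $|\lambda|<1$. The limit almost surely has no zero on $|\lambda|=\varrho$. Hurwitz's theorem and Lemma~\ref{lem:PV} give (2). Letting $\varrho\uparrow1$ gives the last assertion.
\end{proof}

\section{Application to $\mathcal R$-Toeplitz matrices}\label{sec:toeplitz}

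\subsection{Concentration at the scale $1/d$}

Put $L(\lambda)=1+\sum_{\lambda'}\log^+(1/|\lambda-\lambda'|)$, where the sum runs over the critical values of $q$. These singularities are integrable, which is why no exclusion set will be needed.

\begin{lemma}\label{lem:pot}
Let $k_0=\lceil d/m\rceil$. Uniformly for $\lambda$ in a fixed bounded set, other than $a_0$ and the critical values,
\[
U_T(\lambda)=d\log|\lambda-a_0|+k_0\log^+\frac1{r(\lambda)}-\log^+\big(d(1-r(\lambda)^2)\big)+O(L(\lambda)).
\]
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:UT}
U_T(\lambda)=d\log|\lambda-a_0|+\tfrac12\log\big(1+\epsilon^2d^{-2}\|(\lambda-T)^{-1}\|_F^2\big).
\end{equation}
Also $\|(z-N)^{-1}\|_F=F(|z|)$, where $F(r)^2=\sum_{k=0}^{k_0-1}(d-mk)r^{-2k-2}$ is decreasing in $r$.

Write $q(z)-\lambda=(z-\gamma_1)\tilde q(z)$. The coefficients of $\tilde q$ are bounded, and $(\gamma_1-N)^{-1}=\tilde q(N)(\lambda-T)^{-1}$. This identity and \eqref{eq:pf} give
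\[
cF(r(\lambda))\le\|(\lambda-T)^{-1}\|_F\le W(\lambda)F(r(\lambda)),\qquad W=\sum_j|q'(\gamma_j)|^{-1}.
\]
Near a point $z_0$ of local degree $k$, we have $|q'(z)|\asymp|q(z)-q(z_0)|^{1-1/k}$. Hence $\log^+W\le CL$.

If $r\ge1$, then $F(r)\le d$. If $r<1$, then $d-mk\asymp k_0-k$ yields
\[
F(r)^2\asymp r^{-2k_0}\sum_{j=1}^{k_0}jr^{2j-2}\asymp r^{-2k_0}\min\Big(d,\frac1{1-r^2}\Big)^2,
\]
and also $F(r)\ge F(1)\ge cd$. Substituting into \eqref{eq:UT} proves the lemma.
\end{proof}

\begin{theorem}[Sharp Concentration, General Polynomial Symbol]\label{thm:bulk}
Fix a nonconstant polynomial $p$ and $\epsilon>0$. For all large $d$, all $1/d\le\delta\le1$ and all $s\ge1$,
\begin{align}
\Pr\big(\mathcal N(\delta)>s/\delta\big)&\le Ce^{-cs},\label{eq:upper}\\
\Pr\big(\mathcal N(\delta)<1/(s\delta)\big)&\le Cs^{-c}\qquad\text{if }s\le1/\delta.\label{eq:lower}
\end{align}
The bound \eqref{eq:lower} remains true if we count only eigenvalues that are also at distance at least $\delta$ from $p(\TT)$ and at least $c_p$ from the critical values of $p$. Here $c_p>0$ depends only on $p$.
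\end{theorem}

\begin{proof}
(1) \textbf{Upper bound.}
Let $\phi_1\ge0$ be a fixed smooth cutoff, equal to $1$ on a disk that contains the spectrum and the $1$-neighborhood of $\Sigma$. By mollification, choose $0\le\phi_0\le1$ equal to $1$ within distance $\delta/3$ of $\Sigma$, equal to $0$ at distance $\delta$ or more, and with $|\Delta\phi_0|\le C\delta^{-2}$. Put $\phi=\phi_1-\phi_0$, so that $\mathcal N(\delta)\le\sum_j\phi(\lambda_j)$.

By Lemma~\ref{lem:geom}(1), the integral of $\log^+(1/|\lambda-\lambda'|)$ over the $\delta$-neighborhood of $\Sigma$ is at most $\int_0^1C\delta\varrho\,d\varrho/\varrho=C\delta$. Therefore
\begin{equation}\label{eq:test}
\|\Delta\phi\|_{L^1}\le\int L\,|\Delta\phi|\le C/\delta.
\end{equation}

The complement of $\Sigma$ is the disjoint union of the open sets $\{r>1\}$ and $\Omega=\{r<1\}\setminus\Sigma$. On $\Omega$, the root $\gamma_1$ is holomorphic and injective. On $\Omega\cap\operatorname{supp}\phi$, Lemma~\ref{lem:geom}(2) gives $1-r\ge c\delta\ge c/d$. So on the support of $\phi$, Lemma~\ref{lem:pot} reads
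\[
U_T=V-\mathbf 1_\Omega\log(1-|\gamma_1|^2)+O(L),\qquad V=d\log|\lambda-a_0|-\mathbf 1_\Omega(k_0\log|\gamma_1|+\log d).
\]
The function $V$ is harmonic off $\Sigma$. Indeed, if $a_0\notin\Sigma$, then $m=1$ and $\gamma_1$ has a simple zero at $a_0$, so the two singularities cancel. Integrating by parts and changing variables to $z=\gamma_1(\lambda)$, we obtain
\[
\int U_T\Delta\phi\le C\int_{|z|\le1-c\delta}\frac1{(1-|z|^2)^2}+\frac C\delta\le\frac C\delta .
\]
Theorem~\ref{thm:general} and \eqref{eq:test} now give \eqref{eq:upper}.

\medskip\noindent(2) \textbf{Lower bound.}
Take $z_*$ from Lemma~\ref{lem:geom}(3), and let $\psi(\zeta)=q(z_*e^{-\zeta})$, with $\zeta=x+iy$. Near $0$, this map is injective and stays away from the critical values of $p$, and all other roots of $q(z)=\psi(\zeta)$ lie outside the closed unit disk. Thus, near $q(z_*)$, both $\Sigma$ and $p(\TT)$ coincide with the image of the line $x=0$.

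Consequently there are $H,c_1\in(0,1)$, depending only on $p$, such that for $0\le x\le2H$ and $|y|\le H$,
\[
r(\psi(\zeta))=e^{-x},\qquad\dist(\psi(\zeta),\Sigma\cup p(\TT))\ge c_1x.
\]
If also $x\ge1/d$, Lemma~\ref{lem:pot} shows that $U_T\circ\psi+\log x$ is within $O(1)$ of a harmonic function. Apply Corollary~\ref{cor:force} with $\delta/c_1$ in place of $\delta$ and with $K=c_1Hs$.
\end{proof}

By \eqref{eq:upper}, the expected proportion of eigenvalues at distance $K/d$ or more from $\Sigma$ is $O(1/K)$. By \eqref{eq:lower}, the scale $1/d$ cannot be reduced. Now take $s=1/\delta$ in the last assertion, with $\delta$ a large multiple of $d^{-1/2}$. For every symbol and every $\epsilon<c_p$, it shows that the inclusion \eqref{eq:GS} has probability $O(d^{-c})$.

The second part of $\Sigma$ in \eqref{eq:Sigma} cannot be omitted. By Theorem~\ref{thm:general} and Lemma~\ref{lem:pot}, the empirical eigenvalue distribution converges weakly in probability to
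\[
\frac1{2\pi}\Delta\Big(\log|\lambda-a_0|+\frac1m\log^+\frac1{r(\lambda)}\Big).
\]
For $p(z)=z+z^2$ and $\lambda\in(-1,-1/4)$, the roots are $-1/2\pm iy$ with $0<y<\sqrt3/2$. The limiting mass of this segment is the variation of the argument of their ratio, divided by $2\pi$, which equals $1/3$. So one third of the eigenvalues gather on a segment disjoint from the symbol curve.

\subsection{The outer edge}

From now on, we use \eqref{eq:Lambda} with $a(z)=zq'(z)/\epsilon$. Thus $b(z)=\sqrt{1+4|q'(z)|^2/\epsilon^2}$ on $\TT$.

\begin{theorem}[Outer Edge, General Polynomial Symbol]\label{thm:edge}
Fix a nonconstant polynomial $p$ and $\epsilon>0$, and let $d$ be large.
\begin{itemize}
\item[(1)] Fix $M\ge1$ and an open set $S$ containing the cusp values; $S$ may be empty if there are none. With probability at least $1-d^{-M}$,
\[
\max_{\lambda_j\notin S}r(\lambda_j)\le1+C\frac{\log d}d\qquad\text{and}\qquad\rho_d\le1+C\sqrt{\frac{\log d}d}.
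\]
\item[(2)] With probability tending to one, some eigenvalue at distance at least $c$ from the cusp values has $r(\lambda_j)\ge1+c\log d/d$.
\item[(3)] Suppose that the symbol is regular. Put $b_*=\min_\Gamma b$, and define $t_d$ by $\Lambda_\Gamma(t_d)=1$. Then $t_d\sim\log d/(b_*-1)$, and for every $x\in\mathbb R$,
\[
\Pr\big((b_*-1)(d(\rho_d-1)-t_d)\le x\big)\to e^{-e^{-x}}.
\]
\item[(4)] For $p(z)=3+2z+z^2$ and $1\le s\le\sqrt d$, we have $\Pr\big(\rho_d<1+1/(s\sqrt d)\big)\le Cs^{-c}$. Hence the power of $d$ in the second bound of (1) cannot be improved for general symbols.
\end{itemize}
\end{theorem}

\begin{proof}
(1) \textbf{Upper bounds.}
We work on $\mathcal E$. The spectrum lies in a fixed disk, so by compactness it suffices to argue near a point $\lambda_0$ with $r(\lambda_0)\ge1$. Choose $\varrho\in(1,2)$ such that $q(z)=\lambda_0$ has no root with $1<|z|\le\varrho$. Let $\lambda$ be close to $\lambda_0$, with $r(\lambda)=1+\delta\ge e^{1/d}$. By Lemma~\ref{lem:geom}(4), its roots inside $|z|=\varrho$ are simple. Then \eqref{eq:pf} and \eqref{eq:good} give
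\begin{equation}\label{eq:local}
\frac1dv^\dagger(\lambda-T)^{-1}u=\sum_{|\gamma_j|<\varrho}\frac{G(d\log\gamma_j)}{\gamma_jq'(\gamma_j)}+O\big(\sqrt{\ell/d}\big).
\end{equation}
The point $\lambda$ is an eigenvalue exactly when the left side equals $\|u\|\|v\|/(d\epsilon)$. This requires
\[
c\le\Big(\sqrt{\frac\ell{d\delta}}+\frac\ell{d\delta}\Big)\sum_{|\gamma_j|<\varrho}\frac1{|q'(\gamma_j)|}.
\]
If $\lambda_0$ is not a cusp value, the sum is bounded, so $\delta\le C\ell/d$. In all cases, Lemma~\ref{lem:geom}(4) bounds the sum by $C\delta^{-1/2}$, so $\delta\le C\sqrt{\ell/d}$.

\medskip\noindent(2) \textbf{Lower bound.}
With $z=e^{w/d}$, define $\eta$ by
\begin{equation}\label{eq:eta}
G(w)+\eta(w)-a(z)=zq'(z)\Big(\frac1dv^\dagger(q(z)-T)^{-1}u-\frac{\|u\|\|v\|}{d\epsilon}\Big).
\end{equation}
Where $q(z)\ne a_0$ and $q'(z)\ne0$, this function is holomorphic, and \eqref{eq:target} says that $q(z)$ is an eigenvalue.

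Let $\mathcal I$ be a short fixed arc around $z_*$. For a fixed $K>0$, define $t_1$ by $\Lambda_{\mathcal I}(t_1)=K$, and put $t_2=t_1+\ell$. Then $t_1\sim\ell/(\min_{\mathcal I}b-1)$, whatever the value of $K$. Within distance $1$ of $\mathcal B$, all roots other than $z$ have modulus at least $1+c$. Hence $r(q(z))=|z|$, and \eqref{eq:local} gives $\eta=O(\sqrt{\ell/d})$ on $\mathcal E$. By Proposition~\ref{prop:poisson}, an eigenvalue near $q(z_*)$ with $r\ge e^{t_1/d}$ exists with probability at least $1-e^{-K}-o(1)$. Since $K$ is arbitrary, (2) follows.

\medskip\noindent(3) \textbf{The Gumbel law.}
If $z_0\in\Gamma$ is the only preimage of $q(z_0)$ on $\TT$, then $z_0$ is interior to $\Gamma$. Otherwise there is a second preimage $z_0'$, and a local holomorphic map $z\mapsto z'$ sending $z_0$ to $z_0'$, with $q(z')=q(z)$. Transversality means that, for $z=z_0e^{x+i\theta}$,
\begin{equation}\label{eq:corner}
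\log|z'|=\beta\theta+O(|x|+\theta^2)\qquad\text{with }\beta\ne0.
\end{equation}
Near $z_0$, the set $\Gamma$ is therefore the half-arc $\beta\theta\ge0$. By compactness, $\Gamma$ is $\TT$ or a finite union of nondegenerate closed arcs.

It follows that $\Lambda_\Gamma(t)=d\exp(-(b_*-1+o(1))t)$ as $t\to\infty$, and that the integral in \eqref{eq:Lambda} concentrates where $b$ is close to $b_*$. Hence $t_d\sim\ell/(b_*-1)$, and
\[
\Lambda_\Gamma(t_1)\to e^{-x}\qquad\text{for }t_1=t_d+x/(b_*-1).
\]

Take $t_2=C\ell\ge t_1+\ell$, with $C$ so large that on $\mathcal E$ every eigenvalue has $d\log r\le t_2$. Obtain $\mathcal I$ from $\Gamma$ by removing an arc of length $\ell^{10}/d$ at each endpoint. This changes $\Lambda(t_1)$ by $O(\ell^{10}d^{-c})$.

Let $w$ be within distance $1$ of $\mathcal B$. By \eqref{eq:corner} and compactness, every root $\gamma\ne z$ of $q(\gamma)=q(z)$ has $d\log|\gamma|\ge c\ell^{10}$. So $r(q(z))=|z|$. On $\mathcal E$, the estimates \eqref{eq:good} and \eqref{eq:local} show that the function $\eta$ in \eqref{eq:eta} is $O(\ell^{-9/2})$. By Proposition~\ref{prop:poisson}, the probability that $\mathcal B$ yields no eigenvalue tends to $e^{-e^{-x}}$.

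It remains to exclude an eigenvalue whose smallest root $z$ has $t_1\le d\log|z|\le t_2$ and $z/|z|\notin\mathcal I$. By continuity of $r$, such a root is within $o(1)$ of $\Gamma$, hence within $o(1)$ of an endpoint $z_0$. Since $|z'|\ge1$, \eqref{eq:corner} forces $|\theta|\le C\ell^{10}/d$. Thus $d\log(z/z_0)$ and $d\log(z'/z_0')$ are both $O(\ell^{10})$, with real parts at least $t_1$. The corresponding regions of the cylinder are covered by $O(\ell^{20})$ disks of the type in \eqref{eq:sup}. With probability $1-O(\ell^{20}e^{-c\sqrt\ell})$, we have $|G|\le\ell^{-1/4}$ on all of them. The right side of \eqref{eq:local} is then $o(1)$, so $q(z)$ is not an eigenvalue.

We conclude that $\Pr(d\log\rho_d<t_1)\to e^{-e^{-x}}$, which is equivalent to (3).

\medskip\noindent(4) \textbf{A cusp.}
Put $H=d^{-1/4}$ and $\psi(\zeta)=p(-e^\zeta)=2+(e^\zeta-1)^2$. This map is injective near the rectangle $1/d\le x\le H^2/10$, $H\le y\le3H$, where $\zeta=x+iy$. There the two roots are $z=-e^\zeta$ and $z'=e^\zeta-2$. They satisfy
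\[
\log|z'|=(1+o(1))(y^2-x)\ge0.8H^2,\qquad|p'(z)|=|p'(z')|\asymp H.
\]
In particular, $r(\psi(\zeta))=e^x$.

The function $F$ from the proof of Lemma~\ref{lem:pot} satisfies $F(e^x)^2\asymp d/x$ for $1/d\le x\le1$, and $F(e^x)^2\sim d/(2x)$ for $x\asymp H^2$. Hence $F(|z'|)\le\frac12F(e^{H^2/10})\le\frac12F(|z|)$. Now \eqref{eq:pf} gives
\[
d^{-2}\|(\psi(\zeta)-T)^{-1}\|_F^2\asymp\frac1{dH^2x}=\frac{H^2}x\ge10.
\]
By \eqref{eq:UT}, $U_T\circ\psi+\frac12\log x$ is within $O(1)$ of a harmonic function. Corollary~\ref{cor:force}, with $\delta=H^2/s$ and $K=s/20$, completes the proof.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

For a fixed symbol and fixed $\epsilon$, rank-$1$ sampling places a typical eigenvalue of an $\mathcal R$-Toeplitz matrix within $O(1/d)$ of $\Sigma$. Away from cusps, the outermost eigenvalues escape by an amount of order $\log d/d$. On the inner side, a few eigenvalues stay at a distance of order one.

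Some questions remain open. For the cusp in Theorem~\ref{thm:edge}(4), our upper and lower bounds differ by a factor $\sqrt{\log d}$, and we have no limit law for symbols that are not regular. Theorem~\ref{thm:general} also applies to two-sided Toeplitz matrices, where one would need an analogue of Lemma~\ref{lem:pot}. For sampling of higher fixed rank, \cite{KS} suggests that the limiting curve changes with the rank.

\appendix

\section{Proof of Lemma~\ref{lem:geom}}\label{app:geom}

Since $m$ is maximal, the identity $q(\omega z)\equiv q(z)$ forces $\omega=1$. The functions $|\gamma_j|$ are continuous and tend to infinity with $|\lambda|$.

\medskip\noindent(1) The set $\Sigma$ is compact and semialgebraic, and $\{r=1\}\subseteq q(\TT)$. If $\Sigma$ had interior, two distinct holomorphic branches of $q^{-1}$ would have equal modulus on a disk. Their ratio would be a constant $\omega\ne1$ with $q(\omega z)\equiv q(z)$, which is impossible. Thus $\Sigma$ lies in the zero set of a nonzero real polynomial. By \cite{Wongkew}, the $\delta$-neighborhood of such a set meets a disk of radius $\varrho\ge\delta$ in area at most $C\delta\varrho$, with $C$ depending only on the degree. For $\varrho<\delta$, the bound is trivial.

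\medskip\noindent(2) We may assume that $\lambda\notin\Sigma$ and $r(\lambda)\ge1/2$. Follow the path $q(s\gamma_1(\lambda))$ for $1\le s\le1/r(\lambda)$. Its length is at most $C(1-r(\lambda))$. Until it meets $\Sigma$, the point $s\gamma_1(\lambda)$ remains the unique root of least modulus, by continuity. This modulus reaches $1$ at the end, so the path meets $\Sigma$.

\medskip\noindent(3) Every ray from $a_0$ meets $\{r=1\}$, so this set is infinite. It therefore suffices to show that only finitely many pairs $z\ne z'$ on $\TT$ have $q(z)=q(z')$. This fact is due to Quine \cite{Quine}, and we include a short proof.

Otherwise, infinitely many such pairs lie on one irreducible component of the curve $q(z)=q(z')$. On its compact Riemann surface, $z$ and $z'$ are nonconstant meromorphic functions. The identity $q(z)=q(z')$ shows that they have the same poles, with multiplicity. Let $\bar q$ have the conjugate coefficients. The identity $\bar q(1/z)=\bar q(1/z')$ holds at infinitely many points, hence everywhere, so they also have the same zeros. Thus $z'=\omega z$ for a constant $\omega\ne1$, a contradiction.

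\medskip\noindent(4) Let $k$ be the local degree of $q$ at $z_0$. The case $k=1$ is clear. For $k\ge2$, put $\zeta=\gamma-z_0$. The roots of $q(z)=q(\gamma)$ near $z_0$ are $z_0+e^{2\pi ij/k}\zeta+O(|\zeta|^2)$, for $0\le j<k$. If $k\ge3$, one of them lies in the closed unit disk, contrary to $r>1$. If $k=2$, their moduli sum to at most $2+C|\zeta|^2$. Hence $r-1\le C|\zeta|^2\le C|q'(\gamma)|^2$. \qed

\section{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}

We use exponential tilting and a local limit theorem, in the manner of Bahadur and Ranga Rao \cite{BR}. The matrix $e^{-iy/d}N$ is unitarily similar to $N$, and the law of $v$ is invariant under a change of phase. So we may assume that $w=t$ and $a>0$. Write $R=R(t)$ and $\varrho=e^{-t/d}$.

\subsection*{Step 1: The moment generating function}

Let $0\le s\le(1-c)t$, $\theta=s/d$ and $\omega=\sqrt{t^2-s^2}$. Define $\mu\in(0,1)$ by
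\[
\varrho(\mu+\mu^{-1})=1+\varrho^2-\theta^2.
\]
Taylor expansion gives $-d\log\mu=\omega+O(\ell^2/d)$. Since $\det(I-\varrho N)=1$,
\[
\Phi(s^2)^{-1}=\det\big((I-\varrho N)^\dagger(I-\varrho N)-\theta^2I\big).
\]
After a permutation, $N$ is a direct sum of $m$ Jordan blocks of sizes $d/m+O(1)$. A block of size $k$ contributes a tridiagonal determinant $D_k$, where
\[
D_0=1,\qquad D_1=1-\theta^2,\qquad D_k=(1+\varrho^2-\theta^2)D_{k-1}-\varrho^2D_{k-2}.
\]
The solution is
\[
D_k=\alpha(\varrho/\mu)^k+(1-\alpha)(\varrho\mu)^k,\qquad\alpha=\frac{1-\varrho\mu}{1-\mu^2}=(1+o(1))\frac{t+\omega}{2\omega}.
\]
As $\mu^{2d/m}\to0$, we obtain, uniformly in $s$,
\begin{equation}\label{eq:Phi}
\Phi(s^2)=(1+o(1))\Big(\frac{2\omega}{t+\omega}\Big)^me^{t-\omega}.
\end{equation}

Now fix $s=2at/b$, so that $\omega=t/b$, $s/\omega=2a$ and $2sa=bt-\omega$. Let $\Pr_s$ be the probability measure with density $e^{2s\Re G(t)}/\Phi(s^2)$ with respect to $\Pr$. By \eqref{eq:Phi},
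\begin{equation}\label{eq:cost}
\Phi(s^2)e^{-2sa}=(1+o(1))\Big(\frac2{1+b}\Big)^me^{-(b-1)t}.
\end{equation}

\subsection*{Step 2: The density}

To prove uniformity, it suffices to treat sequences of parameters along which $a$ converges. Regard $Y=2\sqrt t\,(G(t)-a)$ as a vector in $\mathbb R^2$. For fixed real $x_1,x_2$, \eqref{eq:mgf} and \eqref{eq:Phi} give
\[
\EE_se^{x_1Y_1+x_2Y_2}=e^{-2a\sqrt t\,x_1}\frac{\Phi\big((s+\sqrt t\,x_1)^2+tx_2^2\big)}{\Phi(s^2)}=\exp\Big(\frac{b^3x_1^2+bx_2^2}2+o(1)\Big).
\]
So, under $\Pr_s$, the vector $Y$ is asymptotically centered normal with covariance $\operatorname{diag}(b^3,b)$.

By \eqref{eq:mgf} again, the characteristic function of $Y$ at $x\in\mathbb R^2$ has modulus at most $\prod_j(1+|x|^2t\sigma_j^2)^{-1}$. We have $\sum_j\sigma_j^2=d^{-2}\sum_{0\le k<d/m}(d-mk)\varrho^{2k}\sim1/(2t)$. Thus $\sum_jt\sigma_j^2\ge1/4$, while $\max_jt\sigma_j^2\le1/8$ by \eqref{eq:norms}. By concavity of the logarithm, the product is at most $(1+|x|^2/8)^{-2}$, which is integrable.

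Fourier inversion and dominated convergence show that the density of $Y$ at $0$ is $(1+o(1))/(2\pi b^2)$. Hence the $\Pr_s$-density of $G(t)$ at $a$ is $(1+o(1))\,2t/(\pi b^2)$. Multiplying by \eqref{eq:cost} proves (1).

\subsection*{Step 3: The tilted mean}

Let $\Re w'\ge c\ell$ and $|w'-t|\le\ell^{11}$. Put $R'=R(w')$ and $\varrho'=e^{-w'/d}$. Note that $s\|R\|\le1-c$ by \eqref{eq:norms}. Under $\Pr_s$, we have $u\sim\mathcal{CN}(0,(I-s^2R^\dagger R)^{-1})$, and given $u$, we have $v\sim\mathcal{CN}(sRu,I)$. Therefore
\[
\EE_sG(w')=\tr\big(sR^\dagger R'(I-s^2R^\dagger R)^{-1}\big).
\]
Replace $N$ by $P^m$, where $P$ is the cyclic shift. The matrix inside the trace changes by rank at most $4m$, and both versions have norm $O(1/\ell)$. So the trace changes by $O(1/\ell)$. The new trace equals $d^{-1}\sum_{\zeta^d=1}f(\zeta^m)$, where, for $\zeta\in\TT$,
\[
f(\zeta)=\frac{\theta(1-\varrho\zeta)}{(1-\varrho'\zeta)(|1-\varrho\zeta|^2-\theta^2)}=\frac{\theta\mu}{\varrho\,|1-\mu\zeta|^2}\cdot\frac{1-\varrho\zeta}{1-\varrho'\zeta}.
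\]
On $\TT$, this is a rational function of bounded degree with $|f|\le Cd/\ell$. Its total variation is therefore $O(d/\ell)$, and the Riemann sum differs from the mean of $f$ by $O(1/\ell)$. By the Poisson integral formula, that mean is
\[
\frac{\theta\mu}{\varrho(1-\mu^2)}\cdot\frac{1-\varrho\mu}{1-\varrho'\mu}=\frac s{2\omega}\cdot\frac{t+\omega}{w'+\omega}+O(\ell^{11}/d).
\]
Since $s/(2\omega)=a$ and $t+\omega=\tau$, we conclude that $\EE_sG(w')=h(w')+O(1/\ell)$.

\subsection*{Step 4: Concentration around the mean}

Under $\Pr_s$, the vector $(u,v)$ is centered complex normal, with covariance of norm at most $(1-s\|R\|)^{-1}\le C$. Also $\|R'\|_F\le C\ell^{-1/2}$. Lemma~\ref{lem:HW} and Step 3 give
\[
\EE_s\exp\big(c\sqrt\ell\,|G(w')-h(w')|\big)\le C.
\]
The function $G-h$ is holomorphic near $D(t,t/2)$. As in Lemma~\ref{lem:sup}, Cauchy's formula and Jensen's inequality extend this bound to its supremum over $D(t,t/4)$, with a smaller $c$. For either choice of $\mathcal K$, we thus have
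\[
\Pr_s\Big(\sup_{\mathcal K}|G-h|>\ell^{-1/4}\Big)\le Ce^{-c\ell^{1/4}}.
\]
On the event $|G(t)-a|\le1/\ell$, the density of $\Pr$ with respect to $\Pr_s$ is at most $Ce^{-(b-1)t}$, by \eqref{eq:cost}. This proves (2). \qed

\end{document}
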